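# An Optimal Sample Complexity for Non-Adaptive Rank-1 Matrix Sensing with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-1 matrix sensing asks to recover a matrix $W_*\in\mathbb R^{d\times d}$ from values $x_i^\top W_*y_i$. The analyses in [ZJD15, DLS23] take $W_*$ to have rank $k$. We let $W_*$ be arbitrary and ask for a matrix of rank at most $k$ whose error is within a factor $1+\epsilon$ of the best possible. For each fixed $W_*$, the following hold with probability $0.99$.

- $O(dk/\epsilon)$ noiseless independent rank-1 Gaussian measurements suffice. One output meets the guarantee for the $p$-th power of every Schatten-$p$ (quasi-)norm with $0<p\le2$.
- The same guarantee follows from $O(k/\epsilon)$ non-adaptive matrix–vector products with $W_*$ and $W_*^\top$. The best earlier bound we know for the Frobenius norm is $O(k/\epsilon^2)$. This also removes the additive $\mathrm{poly}(k/\epsilon)$ term from the size of sketches for streaming low-rank approximation.
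- Under Gaussian noise of variance $\nu^2$, $O(dk/\epsilon+k^2/\epsilon^2)$ rank-1 Gaussian measurements give squared Frobenius error at most $(1+\epsilon)\mathrm{OPT}+\epsilon\nu^2$.

For every $p\ge1$, any non-adaptive linear scheme needs $\Omega(\min\{dk/\epsilon,d^2\})$ measurements. Under noise, the term $k^2/\epsilon^2$ is also necessary when $d\ge2k$ and $\epsilon$ is below an absolute constant.

## 1 Introduction

In rank-1 matrix sensing, an unknown matrix $W_*\in\mathbb R^{d\times d}$ is observed through

$$b_i=x_i^\top W_*y_i+\xi_i,\qquad x_i,y_i\sim\mathcal N(0,I_d),\qquad \xi_i\sim\mathcal N(0,\nu^2),\tag{1}$$

where all the random variables are independent. Each measurement is described by $O(d)$ numbers instead of $d^2$.

Zhong, Jain and Dhillon [ZJD15] analyzed alternating minimization in this model. Deng, Li and Song [DLS23] stated a bound of $\widetilde O(\epsilon^{-2}(d+k^2))$ samples per round. Their $\epsilon$ is an internal parameter of order $1/(k^{1.5}\kappa)$, where $\kappa$ is the condition number. Both analyses assume that $W_*$ has rank $k$.

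Matrices that arise from data rarely have low rank exactly. The natural target is then a best rank-$k$ approximation $[W_*]_k$, and one wants a matrix $B$ of rank at most $k$ with

$$\|W_*-B\|_F^2\le(1+\epsilon)\|W_*-[W_*]_k\|_F^2 .$$

This is the matrix form of the $\ell_2/\ell_2$ guarantee in compressive sensing. We ask how many measurements it takes when they are all chosen in advance.

The main difficulty is that $B$ must have rank at most $k$. When $\sigma_k(W_*)$ and $\sigma_{k+1}(W_*)$ nearly coincide, the algorithm has to choose between almost equally good directions. For vectors, the corresponding requirement raises the dependence on $\epsilon$ from $1/\epsilon$ to $1/\epsilon^2$ [PW11]. We show that for noiseless matrix measurements the dependence stays at $1/\epsilon$.

### 1.1 Our Result

Throughout, $1\le k\le d$ and $\epsilon\in(0,1)$. We write $\tau_k:=\|W_*-[W_*]_k\|_F$. Our noiseless guarantee covers many error measures at once.

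**Definition 1.1.** A matrix $B$ of rank at most $k$ is *$\epsilon$-optimal* if every concave nondecreasing $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ satisfies

$$\sum_i f\big(\sigma_i(W_*-B)^2\big)\le(1+\epsilon)\sum_{i>k}f\big(\sigma_i(W_*)^2\big).$$

The choice $f(x)=x^{p/2}$ gives $\|W_*-B\|_p^p\le(1+\epsilon)\|W_*-[W_*]_k\|_p^p$ for all $0<p\le2$. This includes the Frobenius and nuclear norms.

**Theorem 1.2** (Informal version of Theorem 4.3). *Fix any $W_*$. Algorithm 1 solves one convex program and computes one SVD. In model (1), with probability at least $0.99$:*

- *if $\nu=0$, then $O(\min\{dk/\epsilon,d^2\})$ measurements give an $\epsilon$-optimal output;*
- *for any unknown $\nu\ge0$, $O(dk/\epsilon+k^2/\epsilon^2)$ measurements give an output $B$ of rank at most $k$ with*

$$\|W_*-B\|_F^2\le\tau_k^2+\epsilon(\tau_k^2+\nu^2).\tag{2}$$

These bounds contain no logarithm, condition number or spectral gap. If we may design the rank-1 measurements, we can use the entries of a few matrix–vector products, and decoding becomes fast.

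**Theorem 1.3** (Informal version of Theorem 4.4). *Fix any $W_*$ and suppose $k/\epsilon\le d$. Algorithm 2 reads $O(k/\epsilon)$ exact, non-adaptive matrix–vector products with $W_*$ and $W_*^\top$. With probability at least $0.99$ it returns an $\epsilon$-optimal matrix in factored form. Decoding takes $O(dk^2/\epsilon^2)$ arithmetic operations and one SVD of order $O(k/\epsilon)$.*

**Theorem 1.4** (Informal version of Theorems 7.1 and 7.2). *Consider schemes that output rank at most $k$ and succeed with probability $0.9$ on every $W_*$.*

- *For each $p\ge1$, a factor $1+\epsilon$ in $\|\cdot\|_p^p$ needs $\Omega(\min\{dk/\epsilon,d^2\})$ non-adaptive linear measurements of any kind. For $p>2$ it needs $\Omega(\min\{d^{2-2/p}(k/\epsilon)^{2/p},d^2\})$.*
- *If $d\ge2k$ and $\epsilon$ is below an absolute constant, then meeting (2) for all $\nu\ge0$ in model (1) needs $\Omega(dk/\epsilon+k^2/\epsilon^2)$ measurements.*

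Since $s$ matrix–vector products are $ds$ linear measurements, Theorem 1.3 is optimal for $1\le p\le2$. For $p>2$, no bound linear in $d$ is possible, and we do not determine the complexity.

Rectangular matrices can be padded with zeros, so our upper bounds apply to them with $d$ the larger dimension. We work in real arithmetic with exact SVDs.

### 1.2 Related Work

**Matrix Sensing.** Cai and Zhang [CZ15] proved that $O(dk)$ rank-1 measurements recover matrices of rank $k$ stably. Iterative methods and nonconvex landscapes for such measurements are studied in [FS19, McR26]. Treating the tail of $W_*$ as noise in a stable recovery theorem gives a constant-factor approximation, which is the first stage of Algorithm 1.

Koltchinskii, Lounici and Tsybakov [KLT11] proved oracle inequalities with leading constant one and a fast rate. Their estimator need not have rank at most $k$. The effect of nearly tied eigenvalues on excess risk was studied for PCA by Reiß and Wahl [RW20], and our Lemma 6.2 is in the same spirit.

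**Compressive Sensing.** For $(1+\epsilon)$-approximate sparse recovery in $\ell_2$, Price and Woodruff [PW11] showed that, up to logarithms, the complexity is $k/\epsilon$ for unrestricted output and $k/\epsilon^2$ for $k$-sparse output. Our term $k^2/\epsilon^2$ is the analogue of the latter. It exceeds $dk/\epsilon$ only when $dk/\epsilon>d^2$, and noiseless measurements then determine $W_*$ completely.

**Low-Rank Approximation via Sketching.** Clarkson and Woodruff [CW09] gave a one-pass algorithm and a turnstile lower bound of $\Omega(dk\epsilon^{-1}\log d)$ bits. Boutsidis, Woodruff and Zhong [BWZ16] reached $O(dk/\epsilon+\mathrm{poly}(k/\epsilon))$ words. Their approach and that of [TYUC19] use an additional core sketch of side $O(k/\epsilon^2)$.

Counted in non-adaptive matrix–vector products, $O(k/\epsilon^2)$ is the best earlier bound we know for general matrices. The bound $O(k/\epsilon)$ was known with two adaptive passes [CW09, HMT11], and for positive semidefinite matrices in nuclear norm [TYUC17b]. With many adaptive rounds, $\widetilde O(k/\epsilon^{1/3})$ products suffice for the Frobenius norm [BCW22].

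The first stage of Algorithm 2 is the generalized Nyström approximation [CW09, TYUC17a, Nak20]. Subtracting a low-rank approximation and then sketching the remainder is the idea behind Hutch++ [MMMW21]. See also [CHMP26] on non-adaptive estimation of the Frobenius norm.

**Roadmap.** Section 2 explains the ideas, and Section 3 collects tools. Section 4 gives the algorithms and derives the main theorems from the lemmas of Sections 5 and 6. Section 5 analyzes the measurements, and Section 6 analyzes the truncation to rank $k$. Section 7 proves the lower bounds.

## 2 Technique Overview

Both algorithms build a matrix $H=W_*+E$, which we call a proxy, and return $[H]_k$. Write $\sigma:=\sigma_{k+1}(W_*)$, and suppose we take $O(dr)$ noiseless measurements.

### 2.1 Near Ties Involve Only a Small Block

Standard estimators achieve $\|E\|\le\eta$ with $\eta\approx\tau_k/\sqrt r$. Truncation then adds $O(k\eta^2+k\eta\sigma)$ to the squared error. The first term needs only $r\approx k/\epsilon$. When $\sigma\approx\tau_k/\sqrt k$, the second term needs $r\approx k/\epsilon^2$.

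We show that the second term depends only on the block of $E$ indexed by the $t$ singular values that are at least $\sigma/2$. Each such value beyond the $k$-th contributes to $\tau_k$, so $t\le k+4\tau_k^2/\sigma^2$. Thus the block is small exactly when a wrong choice is expensive. If the block has norm $O(\eta\sqrt{t/r})$, the two effects cancel and the loss is $O(\tau_k^2k/r)$ for every $\sigma$.

### 2.2 A Fresh Batch Makes the Block Accurate

The algorithm does not know this block and does not look for it. It computes a rough estimate $W_0$, and then adds a nearly unbiased estimate of $W_*-W_0$ made from unused measurements. Such an estimate concentrates better on any fixed $t\times t$ block than on the whole matrix, by the factor we need.

With matrix–vector products, the correction has to be projected onto the row space of $W_0$ to control its norm. The resulting bias on the block is a product of two small errors, of size $O(\eta^2/\sigma)$, which is affordable.

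### 2.3 Capped Errors Imply All Concave Errors

It suffices to check Definition 1.1 for $f(x)=\min\{x,\theta\}$. For $\theta>\sigma^2/4$, this reduces to the Frobenius bound. For smaller $\theta$, exchanging two nearly tied directions costs nothing, because both lie above the cap.

## 3 Preliminary

Section 3.1 fixes notation. Sections 3.2 and 3.3 list standard facts, and Section 3.4 states the property of sketches that we use.

### 3.1 Notations

We write $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_p$ for the operator, Frobenius, nuclear and Schatten-$p$ norms. Singular values are nonincreasing and are extended by zeros. The rank-$r$ truncated SVD of $A$ is $[A]_r$. The letters $C,c$ denote positive absolute constants whose values may change.

Fix an SVD of $W_*$. Let $\sigma_i:=\sigma_i(W_*)$, $\sigma:=\sigma_{k+1}$ and $\tau_r:=\|W_*-[W_*]_r\|_F$. The matrices $U_t,V_t$ hold the first $t$ left and right singular vectors. Put $P_t:=U_tU_t^\top$ and $Q_t:=V_tV_t^\top$. We also define

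$$\Phi_\theta(A):=\sum_i\min\{\sigma_i(A)^2,\theta\},\qquad N_t(A):=\big(\|A\|^2+\|A\|_F^2/t\big)^{1/2}.$$

The function $N_t$ is a norm and is nonincreasing in $t$. If $\operatorname{rank}A\le t$, then $N_t(A)\le\sqrt2\|A\|$.

### 3.2 Algebra Facts

**Fact 3.1.**

1. (Weyl) $|\sigma_i(A+E)-\sigma_i(A)|\le\|E\|$. If $\operatorname{rank}B\le k$, then $\sigma_{i+k}(A)\le\sigma_i(A-B)$ and $\sigma_{i+k}(A-B)\le\sigma_i(A)$.
2. (Eckart–Young) $\Phi_\theta(A)\le\|A-L\|_F^2+\theta\operatorname{rank}L$ for every $L$.
3. $|\langle A,B\rangle|\le\|A\|\,\|B\|_*$ and $\|A\|_F^2/\|A\|\le\|A\|_*\le\sqrt{\operatorname{rank}A}\,\|A\|_F$.
4. The unit sphere of $\mathbb R^t$ has a $1/4$-net of size at most $9^t$. The operator norm of a matrix is at most twice the maximum of its bilinear form over two such nets [Ver18, Section 4.4].

### 3.3 Randomness Facts

**Fact 3.2** (Bernstein, [BLM13, Theorem 2.10]). Let $Z_1,\dots,Z_m$ be i.i.d., with $\mathbb E|Z_1|^q\le\frac{q!}2va^{q-2}$ for all integers $q\ge2$. With probability at least $1-2e^{-w}$, their average is within $\sqrt{2vw/m}+aw/m$ of its mean. Consequently the deviation has $L^q$ norm at most $C(\sqrt{vq/m}+aq/m)$.

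**Fact 3.3.** Let $G\in\mathbb R^{n\times q}$ be standard Gaussian, with $q\le n$. Then $\mathbb E\|G\|\le2\sqrt n$. With probability at least $0.98$, we have $\|G\|_*\ge c_0q\sqrt n$, where $c_0\in(0,1)$ is absolute.

The second claim follows from Fact 3.1(3), Markov's inequality for $\|G\|$, and the lower tail of the $\chi^2$ distribution.

**Fact 3.4.** Let $z=x^\top My+\xi$ with $x,y,\xi$ as in (1), and let $\rho^2=\|M\|_F^2+\nu^2$. For every unit vector $v$,

$$\mathbb Ez^2=\rho^2,\qquad\mathbb E|z|\ge\tfrac2\pi\rho,\qquad\mathbb Ez^4\le9\rho^4,\qquad\mathbb E[z^2(v^\top y)^2]\le3\rho^2 .$$

*Proof.* Assume $\rho>0$. Given $y$, the variable $z$ is centered Gaussian with variance $\omega^2=\nu^2+\sum_i\sigma_i(M)^2g_i^2$, where the $g_i$ are standard Gaussian. Minkowski's inequality gives $\mathbb E\omega^4\le3\rho^4$. Cauchy–Schwarz gives $\omega\ge(\nu^2+\sum_i\sigma_i(M)^2|g_i|)/\rho$, so $\mathbb E\omega\ge\sqrt{2/\pi}\,\rho$. The four claims follow, the last by Cauchy–Schwarz. ∎

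### 3.4 Matrix Concentration

A *sketching matrix* $S\in\mathbb R^{d\times s}$ has either independent $\mathcal N(0,1/s)$ entries, or $4s$-wise independent entries uniform on $\{\pm1/\sqrt s\}$. The next lemma and its proof follow Cohen, Nelson and Woodruff [CNW16].

**Lemma 3.5.** *Let $A,B$ be fixed matrices with $d$ rows, and let $1\le t\le s$. With probability at least $0.999$,*

$$\|A^\top(SS^\top-I)B\|\le C\sqrt{t/s}\,N_t(A)N_t(B).$$

*Proof.* Put $D=SS^\top-I$ and fix unit vectors $u,v$. With fully independent entries, $u^\top Dv$ is an average of $s$ independent centered sub-exponential variables. Fact 3.2 bounds its $L^{2t}$ norm by $C\sqrt{t/s}$. This moment involves polynomials of degree $4t$ in the entries, so $4s$-wise independence gives the same bound.

Now sum the $2t$-th moments over the nets of Fact 3.1(4). For any $Y,Y'$ with at most $t$ orthonormal columns, this gives $\mathbb E\|Y^\top DY'\|^2\le Ct/s$.

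Split the singular values of $A$ into consecutive groups of $t$. Let $a_i$ be the largest value in group $i$, and let $Y_i$ hold its left singular vectors. Then $\sum_ia_i^2\le N_t(A)^2$. Define $a'_j,Y'_j$ in the same way for $B$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Hence

$$\mathbb E\|A^\top DB\|^2\le\sum_{i,j}a_i^2\,a_j'^{\,2}\,\mathbb E\|Y_i^\top DY_j'\|^2\le C\frac ts\,N_t(A)^2N_t(B)^2 .$$

Markov's inequality finishes the proof. ∎

## 4 Analysis

Section 4.1 states the algorithms and the property that their proxies share. Section 4.2 proves the upper bounds.

### 4.1 Definitions

Below, $C_0$ and $C_1$ are sufficiently large absolute integer constants.

**Algorithm 1** (Rank-1 Gaussian measurements). The input is $k$ and three disjoint batches $I_1,I_2,I_3$, each of $m$ measurements from (1).

1. $r\leftarrow\lfloor m/(C_0d)\rfloor$.
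2. $W_0\leftarrow\arg\min_M\ \frac1m\sum_{i\in I_1}|b_i-x_i^\top My_i|+\frac1{10\sqrt r}\|M\|_*$.
3. $z_i\leftarrow b_i-x_i^\top W_0y_i$ for $i\in I_2\cup I_3$.
4. $\Lambda\leftarrow\sqrt{m/d}\cdot\frac1m\sum_{i\in I_2}|z_i|$. Let $\phi$ clip its argument to $[-\Lambda,\Lambda]$.
5. $H\leftarrow W_0+\frac1m\sum_{i\in I_3}\phi(z_i)x_iy_i^\top$.
6. Return $[H]_k$.

**Algorithm 2** (Non-adaptive matrix–vector products). The input is $k$ and an integer $r$.

1. Set $s_1=2C_1r$ and $s_2=C_1s_1$. Draw independent sketching matrices $\Omega_1,\Omega_2\in\mathbb R^{d\times s_1}$ and $\Psi\in\mathbb R^{d\times s_2}$.
2. Measure $W_*\Omega_1$, $W_*\Omega_2$ and $\Psi^\top W_*$.
3. Let $Y$ be an orthonormal basis of the range of $W_*\Omega_1$. Set $W_0\leftarrow Y(\Psi^\top Y)^\dagger\Psi^\top W_*$.
4. Let $\Pi$ be the orthogonal projector onto the row space of $W_0$.
5. $H\leftarrow W_0+(W_*\Omega_2-W_0\Omega_2)\Omega_2^\top\Pi$.
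6. Return $[H]_k$.

**Definition 4.1** (Contested block). If $\sigma>0$, let $t_*:=\#\{i:\sigma_i\ge\sigma/2\}$. Note that

$$k<t_*\le k+4\tau_k^2/\sigma^2.\tag{3}$$

**Definition 4.2** (Good proxy). We call $H=W_*+E$ *$(\eta,\beta)$-good* if $\|E\|\le\eta$ and, when $\sigma>0$,

$$\|U_{t_*}^\top EV_{t_*}\|\le\beta\sqrt{t_*}+\eta^2/\sigma .$$

### 4.2 Main Result

**Theorem 4.3** (Formal version of Theorem 1.2). *Fix $W_*$ and $\nu\ge0$, and let $m\ge2C_0dk$. With probability at least $0.99$, the output $B$ of Algorithm 1 has the following properties.*

- *Part 1. $\|W_*-B\|_F^2\le\tau_k^2+C(\tau_k^2+\nu^2)\big(dk/m+k/\sqrt m\big)$.*
- *Part 2. If $\nu=0$, then $B$ is $(Cdk/m)$-optimal. If also $m\ge C_0d^2$, then $B$ is a best rank-$k$ approximation of $W_*$.*

*Proof.* We have $r\ge2k$. Put $\rho_r:=(\tau_r^2+\nu^2)^{1/2}$. By Lemma 5.3, $H$ is $(\eta,\beta)$-good with

$$\eta=C\rho_r\sqrt{d/m},\qquad\beta=C\rho_r(m^{-1/2}+d/m).$$

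Part 1 follows from Lemma 6.2 and $\tau_r\le\tau_k$.

Now let $\nu=0$. If $r\ge d$, then $\rho_r=0$ and $H=W_*$. Otherwise $m\ge dr\ge r^2$, so $\eta\le C\tau_r/\sqrt r$ and $\beta\le C\tau_r/r$. Lemma 6.4 gives Part 2. ∎

If the convex program is solved only to additive error $\epsilon_0$, the bound in Lemma 5.2 increases by $3\epsilon_0$. Part 1 then holds with $\nu^2+\epsilon_0^2$ in place of $\nu^2$. Standard convex solvers reach this accuracy in time polynomial in the input size and $\log(1/\epsilon_0)$.

**Theorem 4.4** (Formal version of Theorem 1.3). *Fix $W_*$ and let $r\ge2k$. Algorithm 2 uses $O(r)$ non-adaptive matrix–vector products. With probability at least $0.99$, its output is $(Ck/r)$-optimal. For $r=O(d)$, decoding takes $O(dr^2)$ operations and one SVD of order $O(r)$.*

*Proof.* The guarantee follows from Lemmas 5.6 and 6.4. For the cost, keep $W_0$ and $\Pi$ in factored form. The rows of $H$ lie in the range of $\Pi$, so $H$ is a product of two factors of width at most $s_1$. Forming and orthogonalizing the factors takes $O(dr^2)$ operations. Only the SVD of a matrix of order at most $s_1$ remains. ∎

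**Corollary 4.5.** *Let $W_*$ be given by a fixed turnstile stream, with integer entries bounded by $\mathrm{poly}(d)$ at all times. One pass can maintain a state of $O(dk\epsilon^{-1}\log d)$ bits from which an $\epsilon$-optimal matrix is decoded with probability at least $0.99$.*

*Proof.* If $k/\epsilon>d$, store $W_*$. Otherwise run Algorithm 2 with $r=O(k/\epsilon)$ and sign matrices. After rescaling, the measurements are $O(dr)$ integers of $O(\log d)$ bits each. The sign matrices have seeds of $O(r\log d)$ bits. ∎

The size of this state matches the order of the lower bound in [CW09].

## 5 Measurements Give a Good Proxy

Sections 5.1 and 5.2 treat Algorithm 1. Sections 5.3 and 5.4 treat Algorithm 2.

### 5.1 Initialization from Gaussian Measurements

The arguments of this subsection are standard; compare [CZ15].

**Lemma 5.1.** *Let $m\ge d$. With probability at least $0.999$, every $M\in\mathbb R^{d\times d}$ satisfies*

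$$\frac1m\sum_{i\in I_1}|x_i^\top My_i|\ge\frac2\pi\|M\|_F-C\sqrt{d/m}\,\|M\|_* .$$

*Proof.* Let $G_x,G_y\in\mathbb R^{m\times d}$ have rows $x_i^\top$ and $y_i^\top$. Then

$$\mathbb E\sup_{\|M\|_*\le1}\Big(\mathbb E|x^\top My|-\frac1m\sum_i|x_i^\top My_i|\Big)\le\frac2m\mathbb E\|G_x^\top G_y\|\le\frac{4\sqrt d}{m}\mathbb E\|G_x\|\le8\sqrt{d/m}.$$

The first step is symmetrization and the contraction principle [BLM13, Chapter 11], with the random signs absorbed into the $x_i$. For the second, given $G_x$, the matrix $G_x^\top G_y$ has the law of $(G_x^\top G_x)^{1/2}$ times a $d\times d$ standard Gaussian matrix. The last two steps use Fact 3.3.

The supremum is nonnegative, so Markov's inequality and Fact 3.4 give the claim. ∎

**Lemma 5.2.** *With probability at least $0.998$, Algorithm 1 has $\|W_*-W_0\|_F\le C\rho_r$, where $\rho_r=(\tau_r^2+\nu^2)^{1/2}$.*

*Proof.* Put $L=[W_*]_r$, $\Delta=W_0-L$ and $\lambda=1/(10\sqrt r)$. Let $\bar e=\frac1m\sum_{i\in I_1}|b_i-x_i^\top Ly_i|$. Fact 3.4 gives $\mathbb E\bar e\le\rho_r$, so $\bar e\le1000\rho_r$ with probability at least $0.999$. Comparing the objective at $W_0$ and at $L$ gives

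$$\frac1m\sum_{i\in I_1}|x_i^\top\Delta y_i|+\lambda(\|L+\Delta\|_*-\|L\|_*)\le2\bar e .$$

Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is obtained by projecting out the row and column spaces of $L$. Then $\operatorname{rank}\Delta'\le2r$, $\|\Delta'\|_F\le\|\Delta\|_F$ and $\|L+\Delta''\|_*=\|L\|_*+\|\Delta''\|_*$. Hence

$$\|L+\Delta\|_*-\|L\|_*\ge\|\Delta\|_*-2\|\Delta'\|_*\ge\|\Delta\|_*-2\sqrt{2r}\,\|\Delta\|_F .$$

Since $m\ge C_0dr$, the coefficient $C\sqrt{d/m}$ in Lemma 5.1 is at most $\lambda$. Therefore $(2/\pi-\sqrt2/5)\|\Delta\|_F\le2\bar e$, and so $\|\Delta\|_F\le6\bar e$. Finally, $\|W_*-W_0\|_F\le\tau_r+\|\Delta\|_F$. ∎

### 5.2 The Clipped Correction Is Good

Clipping is a standard device for heavy-tailed data [FWZ21]. Here we also need its bias to be of second order.

**Lemma 5.3.** *With probability at least $0.99$, the proxy of Algorithm 1 is $\big(C\rho_r\sqrt{d/m},\ C\rho_r(m^{-1/2}+d/m)\big)$-good.*

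*Proof.* Condition on the first batch and on the event of Lemma 5.2. Put $R=W_*-W_0$ and $\rho^2=\|R\|_F^2+\nu^2$, so that $\rho\le C\rho_r$. If $\rho=0$, then $H=W_*$, so assume $\rho>0$.

The residuals are $z_i=x_i^\top Ry_i+\xi_i$. By Fact 3.4 and Chebyshev's inequality, with probability at least $0.999$,

$$\tfrac12\rho\sqrt{m/d}\le\Lambda\le2\rho\sqrt{m/d}.$$

Condition on the second batch and on this event.

*Bias.* Gaussian integration by parts in $x$ gives

$$\mathbb E[\phi(z)xy^\top]=R-R\,\mathbb E[\mathbf 1_{|z|>\Lambda}\,yy^\top].$$

For a unit vector $v$, Fact 3.4 gives $\mathbb E[\mathbf 1_{|z|>\Lambda}(v^\top y)^2]\le3\rho^2/\Lambda^2\le12d/m$. Hence

$$\|\mathbb EH-W_*\|\le12\rho d/m.\tag{4}$$

*Fluctuation.* Fix unit vectors $u,v$ and let $Z=\phi(z)(u^\top x)(v^\top y)$. For every integer $q\ge2$,

$$\mathbb E|Z|^q\le\Lambda^{q-2}(\mathbb Ez^4)^{1/2}(2q-1)!!\le\frac{q!}2\cdot24\rho^2(2\Lambda)^{q-2}.$$

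The first step uses $|\phi(z)|^q\le\Lambda^{q-2}z^2$ and Cauchy–Schwarz. The second uses Fact 3.4 and $(2q-1)!!\le2^qq!$.

Fix $U,V$ with $t\le d$ orthonormal columns. Apply Fact 3.2 with $w=Ct$, and take a union bound over the nets of Fact 3.1(4). With probability at least $0.999$,

$$\|U^\top(H-\mathbb EH)V\|\le C\big(\rho\sqrt{t/m}+\Lambda t/m\big)\le C\rho\sqrt{t/m}.\tag{5}$$

Use (5) once with $U=V=I_d$ and, if $\sigma>0$, once with $U_{t_*},V_{t_*}$. Adding (4) gives both conditions of Definition 4.2. ∎

### 5.3 Initialization from Matrix–Vector Products

**Lemma 5.4** (Sketched regression). *Fix $Y$ with at most $q$ orthonormal columns, and fix a matrix $M$. Let $S$ be a sketching matrix with $s\ge C_1q$ columns. With probability at least $0.998$,*

$$N_q\big(M-Y(S^\top Y)^\dagger S^\top M\big)\le3N_q\big((I-YY^\top)M\big).$$

*Proof.* Put $M_\perp=(I-YY^\top)M$, so that $Y^\top M_\perp=0$. Two applications of Lemma 3.5 give

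$$\|Y^\top SS^\top Y-I\|\le\tfrac12,\qquad\|Y^\top SS^\top M_\perp\|\le\tfrac12N_q(M_\perp).$$

The matrix to be bounded equals $M_\perp-Y(Y^\top SS^\top Y)^{-1}Y^\top SS^\top M_\perp$. The subtracted term has rank at most $q$ and operator norm at most $N_q(M_\perp)$. Its $N_q$ norm is therefore at most $\sqrt2N_q(M_\perp)$. ∎

**Lemma 5.5.** *With probability at least $0.996$, Algorithm 2 has $N_{s_1}(W_*-W_0)\le\eta_0$, where $\eta_0:=13\tau_r/\sqrt r$.*

*Proof.* We have $\sigma_{2r+1}\le\tau_r/\sqrt r$, and hence $N_{2r}(W_*-[W_*]_{2r})\le\sqrt2\,\tau_r/\sqrt r$.

Apply Lemma 5.4 to $M=W_*^\top$ with $q=2r$, the basis $V_{\min\{2r,d\}}$, and $S=\Omega_1$. After transposing, it gives a matrix whose columns lie in the range of $W_*\Omega_1$ and whose $N_{2r}$ distance from $W_*$ is at most $3\sqrt2\,\tau_r/\sqrt r$. Thus the basis $Y$ of Algorithm 2 satisfies

$$N_{s_1}\big((I-YY^\top)W_*\big)\le3\sqrt2\,\tau_r/\sqrt r .$$

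Apply Lemma 5.4 again, with $M=W_*$, $q=s_1$, this basis $Y$, and $S=\Psi$. ∎

### 5.4 The Projected Correction Is Good

**Lemma 5.6.** *With probability at least $0.99$, the proxy of Algorithm 2 is $(C\tau_r/\sqrt r,\ C\tau_r/r)$-good.*

*Proof.* Condition on $\Omega_1$, $\Psi$ and the event of Lemma 5.5. Put $R=W_*-W_0$. Then

$$H-W_*=\underbrace{-R(I-\Pi)}_{E_1}+\underbrace{R(\Omega_2\Omega_2^\top-I)\Pi}_{E_2}.$$

We have $\|E_1\|\le\eta_0$. Since $\operatorname{rank}\Pi\le s_1$, Lemma 3.5 with $t=s_1$ gives $\|E_2\|\le C\eta_0$.

Suppose $\sigma>0$. Write $U=U_{t_*}$, $V=V_{t_*}$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{t_*})$. Since $W_0(I-\Pi)=0$,

$$(I-\Pi)V\Sigma=(I-\Pi)W_*^\top U=(I-\Pi)R^\top U .$$

All diagonal entries of $\Sigma$ are at least $\sigma/2$, so $\|(I-\Pi)V\|\le2\eta_0/\sigma$. It follows that

$$\|U^\top E_1V\|\le2\eta_0^2/\sigma .$$

If $t_*\le s_1$, apply Lemma 3.5 with $t=t_*$ to $R^\top U$ and $\Pi V$, which both have rank at most $t_*$. This gives

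$$\|U^\top E_2V\|\le C\eta_0\sqrt{t_*/s_1}.$$

If $t_*>s_1$, the same inequality follows from $\|E_2\|\le C\eta_0$. So $H$ is $(C\eta_0,\ C\eta_0/\sqrt{s_1})$-good. ∎

## 6 One Truncation Step

This section is deterministic. Let $H=W_*+E$ be $(\eta,\beta)$-good, and put

$$B:=[H]_k=\widehat U\widehat\Sigma\widehat V^\top,\qquad T:=W_*-[W_*]_k,\qquad\mathcal E:=\|W_*-B\|_F^2-\tau_k^2 .$$

Section 6.1 locates $B$. Sections 6.2 and 6.3 bound its Frobenius and capped errors, and Section 6.4 combines the two bounds.

### 6.1 The Output Stays in the Leading Block

The next lemma is a weighted form of Wedin's perturbation bound [Wed72].

**Lemma 6.1.** *Suppose $\sigma>8\eta$, and let $t\le d$ satisfy $\sigma_{t+1}\le\sigma/2$. Then $\sigma_k(B)\ge7\sigma/8$, and*

$$\|(I-P_t)\widehat U\widehat\Sigma\|\le3\eta,\qquad\|(I-Q_t)\widehat V\widehat\Sigma\|\le3\eta .$$

*Proof.* The first claim is Weyl's inequality. Call the two norms $a$ and $a'$. Since $H\widehat V=\widehat U\widehat\Sigma$,

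$$(I-P_t)\widehat U\widehat\Sigma=(W_*-[W_*]_t)(I-Q_t)\widehat V+(I-P_t)E\widehat V .$$

Thus $a\le\frac\sigma2\cdot\frac{a'}{\sigma_k(B)}+\eta\le\frac47a'+\eta$. Transposing gives $a'\le\frac47a+\eta$. Hence $\max\{a,a'\}\le7\eta/3$. ∎

### 6.2 Upper Bound on the Frobenius Error

**Lemma 6.2.** $\mathcal E\le72k\eta^2+36k\beta\tau_k$.

*Proof.* Put $\Delta=B-[W_*]_k$, which has rank at most $2k$. Expanding $\|H-B\|_F^2\le\|H-[W_*]_k\|_F^2$ gives

$$\mathcal E\le2\langle E,\Delta\rangle.\tag{6}$$

Also $\|\Delta\|\le\|B-H\|+\|E\|+\|T\|\le2\sigma+2\eta$. If $\sigma\le8\eta$, then (6) yields $\mathcal E\le8k\eta(\sigma+\eta)\le72k\eta^2$.

Now suppose $\sigma>8\eta$. Write $P=P_{t_*}$, $Q=Q_{t_*}$ and $\zeta=\|PEQ\|$, so that $\zeta\le\eta$. Since $t_*>k$,

$$\Delta-P\Delta Q=(I-P)B+PB(I-Q).$$

By Lemma 6.1, this matrix has nuclear norm at most $6k\eta$. So (6) becomes

$$\mathcal E\le12k\eta^2+2\zeta\|\Delta\|_*.\tag{7}$$

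We bound $\|\Delta\|_*$ in two ways. First, $\|\Delta\|_*\le2k\|\Delta\|\le5k\sigma$. Second,

$$\|\Delta\|_*\le\sqrt{2k}\,(\|W_*-B\|_F+\tau_k)\le\sqrt{2k}\,(2\tau_k+\sqrt{\mathcal E}).$$

In the second case, use $2\zeta\sqrt{2k\mathcal E}\le\mathcal E/2+4k\eta^2$ and rearrange (7). Together the two cases give

$$\mathcal E\le32k\eta^2+12\zeta\min\{k\sigma,\sqrt k\,\tau_k\}.$$

Finally,

$$\zeta\min\{k\sigma,\sqrt k\,\tau_k\}\le\Big(\beta\sqrt k+\frac{2\beta\tau_k}\sigma+\frac{\eta^2}\sigma\Big)\min\{k\sigma,\sqrt k\,\tau_k\}\le3k\beta\tau_k+k\eta^2 .$$

The first step uses Definition 4.2 and (3). The second bounds the minimum by $\sqrt k\,\tau_k$ in the first term and by $k\sigma$ in the other two. ∎

### 6.3 Upper Bound on the Capped Error

**Lemma 6.3.** *For $\theta>0$, let $g(\theta):=\Phi_\theta(W_*-B)-\Phi_\theta(T)$.*

- *Part 1. $g(\theta)\le2k\theta$ and $g(\theta)\le\mathcal E$.*
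- *Part 2. If $\theta\le\sigma^2/4$, then $g(\theta)\le54k\eta^2$.*

*Proof.* **Part 1.** Fact 3.1(1) gives $\Phi_\theta(W_*-B)\le k\theta+\Phi_\theta(W_*)\le2k\theta+\Phi_\theta(T)$. It also gives $\sigma_i(W_*-B)\ge\sigma_i(T)$ for all $i$. Since $x\mapsto\min\{x,\theta\}$ is $1$-Lipschitz, $g(\theta)\le\mathcal E$.

**Part 2.** If $\sigma\le8\eta$, then $2k\theta\le32k\eta^2$ and we are done. Otherwise let $t=\#\{i:\sigma_i^2>\theta\}$. Then $t>k$ and $\sigma_{t+1}\le\sigma/2$, so Lemma 6.1 applies. Write

$$P=P_t,\qquad Q=Q_t,\qquad W_2=W_*-[W_*]_t,\qquad M=W_*-B .$$

We have $\Phi_\theta(T)=\theta(t-k)+\|W_2\|_F^2$. By Fact 3.1(2), it suffices to find $L$ of rank at most $t-k$ with

$$\|M-L\|_F^2\le\|W_2\|_F^2+54k\eta^2.\tag{8}$$

*Outside the leading block.* Lemma 6.1 gives $\|B-PBQ\|_F^2\le18k\eta^2$. It also gives

$$\|(I-P)B(I-Q)\|\le\frac{9\eta^2}{\sigma_k(B)}\le\frac{72\eta^2}{7\sigma}.$$

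Since $M-PMQ=W_2-(B-PBQ)$ and $\|W_2\|\le\sigma/2$,

$$\begin{aligned}\|M-PMQ\|_F^2&\le\|W_2\|_F^2+2\|W_2\|\,\|(I-P)B(I-Q)\|_*+\|B-PBQ\|_F^2\\&\le\|W_2\|_F^2+29k\eta^2 .\end{aligned}$$

*Inside the leading block.* We have $M\widehat V=-E\widehat V$ and $PM(I-Q)=-PB(I-Q)$. Hence $\|PMQ\widehat V\|\le4\eta$.

Moreover, $\|(I-Q)\widehat V\|\le3\eta/\sigma_k(B)\le3/7$. So the smallest singular value of $Q\widehat V$ is at least $0.9$. Let $Q'$ be the orthogonal projector onto its $k$-dimensional range, which lies in the range of $Q$. Then $\|PMQ'\|\le5\eta$.

Take $L=PM(Q-Q')$, which has rank at most $t-k$. Then $M-L=(M-PMQ)+PMQ'$, and these two terms are orthogonal. The second has squared Frobenius norm at most $25k\eta^2$, which proves (8). ∎

### 6.4 A Good Proxy Gives an Optimal Output

**Lemma 6.4.** *Let $r\ge2k$ and $K\ge1$. If $\eta\le K\tau_r/\sqrt r$ and $\beta\le K\tau_r/r$, then $B$ is $(432K^2k/r)$-optimal.*

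*Proof.* Let $f$ be as in Definition 1.1. Only its values at finitely many points matter. Its piecewise linear interpolant through those points and $0$ has nonnegative, nonincreasing slopes. On those points, $f$ is therefore a nonnegative combination of functions $\min\{x,\theta\}$ with $\theta>0$. So it suffices to show

$$g(\theta)\le432K^2\frac kr\,\Phi_\theta(T)\qquad\text{for all }\theta>0 .$$

We use Lemma 6.3 in each of three cases.

*Case 1: $\theta\le\sigma_r^2$.* Then $\Phi_\theta(T)\ge(r-k)\theta\ge r\theta/2$. Hence $g(\theta)\le2k\theta\le(4k/r)\Phi_\theta(T)$.

*Case 2: $\sigma_r^2<\theta\le\sigma^2/4$.* Then $\tau_r^2\le\Phi_\theta(T)$. Hence $g(\theta)\le54k\eta^2\le54K^2(k/r)\Phi_\theta(T)$.

*Case 3: $\theta>\sigma^2/4$.* Then $\tau_k^2\le4\Phi_\theta(T)$. Lemma 6.2 and $\tau_r\le\tau_k$ give

$$g(\theta)\le\mathcal E\le108K^2\frac kr\,\tau_k^2\le432K^2\frac kr\,\Phi_\theta(T).\qquad\blacksquare$$

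## 7 Lower Bounds

Section 7.1 treats arbitrary non-adaptive linear measurements. Section 7.2 treats model (1) with noise.

### 7.1 Non-Adaptive Linear Measurements

The hard instance amplifies a hidden block of columns, in the style of [CW09, PW11].

**Theorem 7.1.** *Let $p\ge1$. Suppose a randomized scheme takes $m$ non-adaptive linear measurements and outputs $B$ of rank at most $k$. Suppose that for every $W_*$, with probability at least $0.9$,*

$$\|W_*-B\|_p^p\le(1+\epsilon)\|W_*-[W_*]_k\|_p^p .$$

*Then every integer $1\le q\le d/k$ satisfies $m\ge c\,dkq\min\{1,(\epsilon q)^{-2/p}\}$.*

The choices $q=\lfloor\min\{d/k,1/\epsilon\}\rfloor$ and $q=\lfloor d/k\rfloor$ give the first item of Theorem 1.4.

*Proof.* Let $G\in\mathbb R^{d\times qk}$ be standard Gaussian, split into $q$ blocks of $k$ columns. Let $J$ be a uniformly random block, and let a subscript $J$ select that block. Put

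$$\lambda=\frac{1600}{c_0}\max\{1,(\epsilon q)^{1/p}\}.$$

Form $W_*$ by multiplying $G_J$ by $\lambda$ and padding with zero columns. By averaging, we may assume that the scheme is deterministic and succeeds with probability at least $0.9$ on this distribution.

*Success forces an estimate of the block.* With probability at least $0.99$, we have $\|G\|\le200\sqrt d$. Then $\sigma_{k+1}\le200\sqrt d$, and also $\operatorname{rank}W_*\le qk$. Since $\sigma_i(W_*-B)\ge\sigma_{i+k}$ for all $i$, success implies

$$\sum_{i\le k}\sigma_i(W_*-B)^p\le k(1+\epsilon q)(200\sqrt d)^p .$$

The nuclear norm of a $k$-column submatrix is at most the sum of the top $k$ singular values. By the power mean inequality, with probability at least $0.89$,

$$\|\lambda G_J-B_J\|_*\le\lambda c_0k\sqrt d/4.\tag{9}$$

*The measurements see little of the block.* Vectorize $G$. The measurements are equivalent to $AD_J\operatorname{vec}(G)$, where $A$ has at most $m$ orthonormal rows and $D_J$ scales block $J$ by $\lambda$. Write $G=G^\parallel+G^\perp$, where $G^\parallel$ is the projection onto the row space of $AD_J$. Let $\Pi_J$ be the coordinate projector onto block $J$.

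Since $AD_J^2A^\top\succeq I$,

$$\mathbb E\big[\|G_J^\parallel\|_F^2\,\big|\,J\big]=\operatorname{tr}\big(\Pi_JD_JA^\top(AD_J^2A^\top)^{-1}AD_J\big)\le\lambda^2\operatorname{tr}(\Pi_JA^\top A).$$

Averaging over $J$ gives $\mathbb E\|G_J^\parallel\|_F^2\le\lambda^2m/q$. Suppose that $\lambda^2m/q\le c_0^2dk/1600$. By Markov's inequality and Fact 3.1(3), with probability at least $0.99$,

$$\|G_J^\parallel\|_*\le c_0k\sqrt d/4 .$$

*Contradiction.* The output $B$ depends only on $(J,G^\parallel)$, and negating $G^\perp$ preserves the joint law. So with probability at least $0.78$, inequality (9) holds for both $G^\parallel+G^\perp$ and $G^\parallel-G^\perp$. Subtracting gives $\|G_J^\perp\|_*\le c_0k\sqrt d/4$.

Hence $\|G_J\|_*\le c_0k\sqrt d/2$ with probability at least $0.77$, which contradicts Fact 3.3. Therefore $m>c_0^2dkq/(1600\lambda^2)$. ∎

### 7.2 Noisy Rank-1 Measurements

**Theorem 7.2.** *Let $d\ge2k$, $\nu=1$ and $\epsilon\le c_0^2/1000$. Suppose an algorithm takes $m$ measurements from (1) and outputs $B$ of rank at most $k$. If it meets (2) with probability at least $0.9$ for every $W_*$, then $m\ge ck^2/\epsilon^2$.*

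*Proof.* Let $M\in\mathbb R^{k\times k}$ have independent $\mathcal N(0,1/k)$ entries. Put $\alpha=5\epsilon/c_0$, so that $\alpha\le c_0/200$. Take

$$W_*=\frac1{\sqrt k}\begin{pmatrix}I_k&\alpha M\\\alpha M^\top&I_k\end{pmatrix},$$

padded with zeros. The displayed block has eigenvalues $(1\pm\alpha\sigma_i(M))/\sqrt k$. Therefore

$$\|[W_*]_k\|_F^2=1+\frac{2\alpha}k\|M\|_*+\frac{\alpha^2}k\|M\|_F^2 .$$

Let $P$ be the orthogonal projector onto the row space of $B$. Let $P_{12}$ be its block in the position of $M$, so that $\|P_{12}\|_F\le\sqrt k$. We have $\|W_*-B\|_F^2\ge\|W_*\|_F^2-\operatorname{tr}(PW_*^2)$, and

$$\operatorname{tr}(PW_*^2)\le1+\frac{4\alpha}k\langle P_{12},M\rangle+\frac{2\alpha^2}k\|M\|_F^2 .$$

It follows that

$$\|W_*-B\|_F^2-\tau_k^2\ge\frac{2\alpha}k\big(\|M\|_*-2\langle P_{12},M\rangle\big)-\frac{\alpha^2}k\|M\|_F^2.\tag{10}$$

Given the vectors $x_i,y_i$, each $b_i$ is a known number plus $\langle a_i,M\rangle+\xi_i$. Here $a_i$ is a known matrix with $\mathbb E\|a_i\|_F^2=2\alpha^2k$. Let $A$ have rows $\operatorname{vec}(a_i)^\top$. In this Gaussian linear model, the posterior mean $\overline M$ satisfies

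$$\mathbb E\|\overline M\|_F^2=k^{-2}\,\mathbb E\operatorname{tr}\big(A^\top(I+AA^\top/k)^{-1}A\big)\le2\alpha^2m/k .$$

So $\langle P_{12},\overline M\rangle\le15\alpha\sqrt m$ with probability at least $0.99$.

Given the data and the algorithm's coins, $M-\overline M$ is centered Gaussian. Hence $\langle P_{12},M-\overline M\rangle\le0$ with probability at least $1/2$. Also, with probability at least $0.97$, we have $\|M\|_*\ge c_0k$ and $\|M\|_F^2\le100k$.

Suppose $\alpha\sqrt m\le c_0k/120$. With probability at least $0.46$, all these events hold, and the right side of (10) is at least $c_0\alpha=5\epsilon$. On the same events, $\tau_k^2+\nu^2\le3+200\alpha^2\le4$. So (2) fails with probability at least $0.46$, a contradiction. ∎

For $\epsilon\ge k/d$, Theorem 7.1 with $p=2$ and $\nu=0$ gives $\Omega(dk/\epsilon)$, and $dk/\epsilon$ is the larger of the two terms. For $\epsilon<k/d$, the larger term is $k^2/\epsilon^2$, and Theorem 7.2 applies. This proves the second item of Theorem 1.4.
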